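# Limit-sure winning with small memory in POMDPs: optimal running time, and NP-completeness up to relative error

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observable Markov decision processes (POMDPs) describe an agent that acts without seeing the exact state. The agent wins limit-surely if it can make its probability of failure arbitrarily small. Asadi, Chatterjee, Saona and Shafiee proved that limit-sure reachability under small-memory policies is NP-complete. We strengthen this theorem in two directions.

First, comparing the optimal loss with any threshold, up to an exponentially small relative error, is NP-complete. Limit-sure winning is the case of threshold zero. The result holds for reachability, parity and mean-cost objectives, even for a team of partially informed agents facing a fully informed opponent.

Second, limit-sure winning under memoryless policies in a POMDP $P$ with $n$ states is decidable in time $2^{O(n\log n)}|P|^{O(1)}$, however many actions there are. The exponent is optimal up to a constant factor unless $\mathrm{FPT}=\mathrm{W}[1]$. Under this assumption, limit-sure reachability is strictly harder than almost-sure reachability, which takes time $2^n|P|^{O(1)}$.

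## 1 Introduction

**POMDPs and games.** In a Markov decision process (MDP), a controller picks actions and the state responds randomly [Put94]. In a POMDP, the controller receives only an observation of the state. Two further features are common in planning and verification. Control may be split among agents that randomize independently, and part of the environment may be adversarial. We call the model with all these features a game.

**Objectives and computational problems.** We measure a policy by its *loss*. For reachability and parity objectives, this is the probability of failure. For mean-cost objectives, it is the long-run average of a nonnegative cost. The almost-sure problem asks for a policy of loss zero, and the limit-sure problem asks whether the infimum of the losses is zero. Quantitative problems compare the loss with a threshold.

**Significance of relative error.** An additive approximation cannot distinguish a loss that tends to zero from one that is tiny but unavoidable. A relative approximation can, and it also gives the order of magnitude of a rare failure. It therefore contains both the limit-sure problem and additive approximation.

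**Previous results.** For unrestricted policies in POMDPs, limit-sure reachability and value approximation are undecidable [GO10, MHC03]. With small memory, almost-sure reachability is NP-complete [CCD16], and the exact threshold problem is complete for the existential theory of the reals [JKPW21]. Three works are closest to ours.

- Asadi, Chatterjee, Saona and Shafiee [ACSS24] proved that limit-sure reachability and parity are NP-complete for POMDPs with small memory.
- Brice, Henzinger, Montaseri, Shafiee and Thejaswini [BHM+26b] proved that limit-sure reachability is NP-complete for teams that see the state and face an opponent.
- Bose, Ibsen-Jensen and Totzke [BIT24] gave an $\mathrm{FNP}^{\mathrm{NP}}$ bound for additive approximation in partial-information games where all players have bounded memory. Without an opponent, their witnesses already put the additive gap problem in NP.

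The witnesses in the first two works give a rank to each observation–action pair. Enumerating them takes time exponential in the number of pairs. That number can be exponential in the number $n$ of states, even after actions with equal supports are merged.

**Our contributions.** Theorem 1 gives one NP upper bound for all thresholds up to relative error, for all three objectives, and for games. It contains the reachability theorems of [ACSS24] and [BHM+26b]. Theorem 2 returns to the exact problem of [ACSS24] and determines how its running time depends on $n$. Table 1 compares the results.

| Problem | Previous | This work |
|---|---|---|
| Limit-sure reachability and parity in POMDPs | NP-complete [ACSS24] | **Time $2^{O(n\log n)}$, optimal unless FPT = W[1]** |
| Limit-sure mean cost in POMDPs | NP-hard [ACSS24] | **NP-complete, same running time** |
| Limit-sure winning for teams | NP-complete for reachability with full observation [BHM+26b] | **NP-complete for all three objectives with partial observation** |
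| Approximation against a fully informed opponent | Additive error, $\mathrm{FNP}^{\mathrm{NP}}$ [BIT24] | **Relative error, gap problem NP-complete** |

*Table 1. Results for small-memory policies. Running times are for memoryless policies and omit polynomial factors.*

**Technical contributions.** We express a bound on the loss by subtraction-free polynomial inequalities that hold with multiplicative slack. We then obtain solutions of such a system from the integer points of a polyhedron of exponents. Small integer points give short witnesses, and unbounded directions give limit-sure winning. For the running time, we remove the actions from the witness altogether. What remains belongs to a list of $2^{O(n\log n)}$ candidates that depends only on $n$.

**Related works.** Several ingredients come from earlier work.

- Floating-point strategies are due to Frederiksen and Miltersen [FM13] and are central in [BIT24].
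- We create slack by rescaling the gaps between consecutive values. This idea is due to Asadi and Chatterjee [AC26] and is developed in [ACIT26]. Both use it for additive approximation in fully observed two-player games. We apply it to the gain and the bias of an undiscounted MDP.
- Solving polynomial inequalities through dominant terms is a standard tropical method; see [HS18].
- Spanning forests and arborescences are used for limit-sure winning in [ACSS24, BHM+26b].
- Encoding data in permutations is standard for superexponential lower bounds [LMS18, CPP+23]. Molter [Mol26] derives running-time lower bounds, including for ordering problems, from $\mathrm{FPT}\ne\mathrm{W}[1]$.

Unlike [BIT24], we do not treat partially informed opponents.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$, and $\Delta(X)$ for the distributions on $X$. Logarithms have base 2. A *floating-point number* is $q2^e$, where the rational $q\ge0$ and the integer $e$ are written in binary.

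**Games and POMDPs.** A game has a finite state set $S$, an initial state $s_0$, agents $1,\dots,k$, and an opponent. Agent $i$ has a finite action set $A_i$ and a surjective observation map $o_i:S\to Z_i$. The opponent has a finite action set $B$. With $A=\prod_iA_i$, the transition function $\delta:S\times A\times B\to\Delta(S)$ is given as a table of rationals. A *POMDP* has $k=|B|=1$, and a *blind MDP* is a POMDP with one observation. The encoding length of $P$ is $|P|$.

**Policies with memory.** A policy of agent $i$ with memory $m_i$ consists of an action map $[m_i]\times Z_i\to\Delta(A_i)$ and an update map $[m_i]\times Z_i\times A_i\to[m_i]$. The initial memory is 1. A policy $\sigma$ of the team has one such component per agent, and the agents randomize independently. The product $\prod_i m_i$ is given in unary.

All moves are simultaneous. The opponent may use any strategy that depends on the states so far and on all earlier actions.

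**Memoryless policies.** These are the policies with all $m_i=1$. A *letter* is a triple $\lambda=(i,z,a)$ with $z\in Z_i$ and $a\in A_i$; in a POMDP we omit $i$. The *support* of a memoryless policy is the set of letters with positive probability.

Fixing the update maps gives a *product game* on $S\times\prod_i[m_i]$, where each agent also observes its own memory. Its memoryless policies are exactly the policies with these update maps.

**Objectives and loss.** Given $\sigma$ and a strategy of the opponent, the loss is defined as follows.

- *Reachability:* the probability of never visiting a given target set.
- *Parity:* given integer priorities on the states, the probability that the least priority seen infinitely often is odd.
- *Mean cost:* given $c:S\to\mathbb Q_{\ge0}$, the number $\limsup_{T}\mathbb E\big[\frac1T\sum_{t<T}c(s_t)\big]$.

Let $L(\sigma)$ be the supremum of the loss over the opponent's strategies. Let $L^*$ be the infimum of $L(\sigma)$ over policies with the given memory. The game is *limit-sure winning* if $L^*=0$.

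Reachability is a special case of both other objectives. Make the targets absorbing with cost 0 and priority 2, and give all other states cost 1 and priority 1.

**The relative gap problem.** The input is a game, an objective, memory bounds, a floating-point number $\theta\ge0$, and a rational $\eta\in(0,1]$ in binary. The instance is positive if $L^*\le\theta$, and negative if $L^*>(1+\eta)\theta$. Membership in NP means that a polynomial-time verifier accepts some polynomial-size witness on each positive instance and none on a negative instance. For $\theta=0$, every instance is positive or negative, and this is the limit-sure problem.

## 3 Computational Complexity

We begin with an example, in the spirit of [HKM09], showing which numbers a witness must describe.

**Example 1.** Take a blind MDP with actions $a_0,\dots,a_d$, an absorbing target $\top$, and an absorbing state $\bot$. The initial state moves uniformly to $u_1,\dots,u_{d+1}$. For $i\le d$:

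- at $u_i$, action $a_i$ leads to $\bot$, action $a_{i-1}$ leads to $u_i'$, and the others stay;
- at $u_i'$, action $a_{i-1}$ leads to $\top$, and the others return to $u_i$.

At $u_{d+1}$, action $a_d$ leads to $\top$ and the others stay.

If $a_i$ has probability $x_i$, the loss from $u_i$ is $x_i/(x_i+x_{i-1}^2)$ for $i\le d$, or 1 if the denominator vanishes. Taking $x_i$ proportional to $\varepsilon^{2^i-1}$ shows that $L^*=0$. However, loss below $1/(2d+2)$ forces $x_d>0$ and $x_i<x_{i-1}^2$ for all $i\in[d]$. Hence $0<x_d<2^{-2^{d-1}}$. ∎

Our main results are the following.

**Theorem 1.** *The relative gap problem is NP-complete for games with reachability, parity or mean-cost objectives. In particular, limit-sure winning with the given memory is NP-complete for each of these objectives.*

**Theorem 2.** *Consider limit-sure winning under memoryless policies in a POMDP $P$ with $n$ states.*

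1. *For all three objectives, it is decidable in deterministic time $2^{O(n\log n)}|P|^{O(1)}$.*
2. *For reachability, it is also decidable in deterministic time $(|A|+1)^n|P|^{O(1)}$.*
3. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, it is not decidable in time $2^{o(n\log n)}|P|^{O(1)}$, even for reachability in blind MDPs.*

The assumption $\mathrm{FPT}\neq\mathrm W[1]$ says that $k$-Clique on $N$ vertices has no $f(k)N^{O(1)}$ algorithm with $f$ computable. As usual in this context, $o(n\log n)$ means at most $n\log n/\omega(n)$ for a computable, nondecreasing, unbounded function $\omega\ge1$.

We recall the tools we need, prove the upper bounds, prove the lower bounds, and then give extensions.

### 3.1 Previous Concepts

**Mean cost in MDPs.** Fixing a memoryless policy leaves an MDP controlled by the opponent.

**Fact 1** ([Put94, Sections 9.1 and 9.3]). *In a finite MDP with transitions $p$ and costs $c$, let $v^*(s)$ be the maximal mean cost from $s$. Suppose that $v,h:S\to\mathbb R$ satisfy, for all $s$ and $b$,*
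$$v(s)\ge\sum_tp(s,b)(t)\,v(t),\qquad v(s)+h(s)\ge c(s)+\sum_tp(s,b)(t)\,h(t).$$
*Then $v\ge v^*$. Moreover, these inequalities hold for $v=v^*$ and some $h$.*

**Parity in MDPs.** An end component is a set of states that is closed and strongly connected under some choice of nonempty action sets.

**Fact 2** (see [BK08, Section 10.6]). *In a finite MDP, let $K$ be the union of the end components whose least priority is odd. The maximal probability of violating parity equals the maximal probability of reaching $K$. The set $K$ is computable in polynomial time from the supports of the transitions.*

**Polyhedra.** Let $Q=\{e\in\mathbb R^d:Ce\le f\}$, with $C$ and $f$ integral.

**Fact 3** ([Sch86, Theorems 8.4, 17.1 and 14.1]).

- (a) *If $Q\neq\emptyset$, then turning some set of at most $d$ of its inequalities into equations defines a nonempty affine space contained in $Q$.*
- (b) *Let $\Gamma$ bound the absolute values of the subdeterminants of $[C\ f]$. The convex hull of $Q\cap\mathbb Z^d$ is $\operatorname{conv}V+\operatorname{cone}V'$, for finite sets $V,V'$ of integer vectors with entries at most $(d+1)\Gamma$ in absolute value.*
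- (c) *Given a separation oracle for $Q$, one can find a point of $Q$ or report that it is empty, in time polynomial in $d$ and the maximal encoding length of one inequality.*

**Forests.** Given a finite Markov chain and a set of roots, a *forest* selects one outgoing edge at each non-root and has no cycle. Its weight is the product of its transition probabilities.

**Fact 4** ([FW12, Chapter 6, Lemma 3.3]). *Suppose that some forest has positive weight. The probability that $t$ is the first root visited from $s$ is the weight of the forests in which $s$ leads to $t$, divided by the weight of all forests.*

A forest with a single root is an *arborescence*. For additive edge costs, a cheapest one can be found in polynomial time [Edm67].

### 3.2 Upper Bound

The argument has four steps.

1. We describe the loss by inequalities with slack (Lemma 1).
2. We find short solutions and verify them (Lemmas 2 and 3, Proposition 1).
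3. For POMDPs, we give witnesses that do not mention actions, and enumerate them (Lemmas 4 and 5).
4. We treat POMDPs with few actions (Lemma 6).

**Positive systems.** A *term* is a monomial with a positive rational coefficient. A *positive system* is a list of inequalities $F_j\le G_j$, where each side is a possibly empty sum of terms. Terms are listed explicitly, with degrees in unary. All variables range over the strictly positive reals. A *$\kappa$-solution* satisfies $\kappa F_j\le G_j$ for all $j$, and a *solution* is a 1-solution.

**The system of a game.** Consider a mean-cost game with $n$ states and a set $U$ of letters. Take a variable $x_\lambda$ for each $\lambda\in U$, and put $x_\lambda=0$ for the other letters. Define
$$w(s,b,t)=\sum_{a\in A}\delta(s,a,b)(t)\prod_ix_{(i,o_i(s),a_i)},\qquad W(s)=\sum_{a\in A}\prod_ix_{(i,o_i(s),a_i)}.$$
If $W$ is positive everywhere, normalizing $x$ for each agent and observation gives a memoryless policy. Its transition probabilities are $w(s,b,t)/W(s)$.

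A *layout* is a pair of maps $\pi,\pi':S\to\{0,\dots,n\}$. We introduce *structural variables* $y_0,y_1,\dots,y_n,y'_1,\dots,y'_n$ and put
$$v(s)=y_1+\dots+y_{\pi(s)},\qquad h(s)=y'_1+\dots+y'_{\pi'(s)}.$$
Every pair of nonnegative functions on $S$ has this form. Use the gaps between consecutive values, starting from 0, and set unused variables to 1. For $f\in\{v,h\}$, let
$$\mathrm{Up}_f(s,b)=\sum_tw(s,b,t)\,(f(t)-f(s))^+,\qquad \mathrm{Down}_f(s,b)=\sum_tw(s,b,t)\,(f(s)-f(t))^+.$$
Once the layout is fixed, each positive part is a fixed sum of variables. So the following inequalities, for all $s$ and $b$, form a positive system $\Phi(U)$ of polynomial size:
$$\mathrm{Up}_v(s,b)\le\mathrm{Down}_v(s,b),\tag{1}$$
$$c(s)W(s)+\mathrm{Up}_h(s,b)\le v(s)W(s)+\mathrm{Down}_h(s,b),\tag{2}$$
$$1\le W(s),\qquad v(s_0)\le y_0.\tag{3}$$

**Lemma 1.**

- (a) *For any layout, a solution of $\Phi(U)$ gives a memoryless policy $\sigma$ with support $U$ and $L(\sigma)\le y_0$.*
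- (b) *Let $\sigma$ be memoryless with support $U$, let $\kappa>1$, and let $y_0>0$ satisfy $y_0\ge\kappa^{2n+2}L(\sigma)$. For some layout, $\Phi(U)$ has a $\kappa$-solution with this value of $y_0$.*

*Proof sketch.* The system restates Fact 1. Stretching lower gaps more than higher gaps favors every downward move over every upward move, which creates slack.

*Proof.* (a) By (3), $x$ can be normalized. After division by $W(s)$, inequalities (1) and (2) are those of Fact 1. Hence $L(\sigma)\le v(s_0)\le y_0$.

(b) Put $x=\kappa\sigma$, so that $W(s)\ge\kappa$. Take $v=v^*$ and $h$ from Fact 1, and add a constant to $h$ to make it nonnegative. Represent $v$ and $h$ by a layout. Then (1) and (2) hold.

For each $l\in[n]$, multiply $y_l$ and $y_l'$ by $\kappa^{n+1-l}$. Call the resulting functions $\hat v$ and $\hat h$. We have $v\le\hat v\le\kappa^nv$.

Fix $s,b$, and let $\gamma=\kappa^{n-\pi'(s)}\in[1,\kappa^n]$. Upward differences of $h$ at $s$ use indices $l>\pi'(s)$, and downward differences use indices $l\le\pi'(s)$. Therefore
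$$\mathrm{Up}_{\hat h}\le\gamma\,\mathrm{Up}_h,\qquad\mathrm{Down}_{\hat h}\ge\kappa\gamma\,\mathrm{Down}_h.$$
The same argument for $v$ gives $\kappa\,\mathrm{Up}_{\hat v}\le\mathrm{Down}_{\hat v}$. Furthermore,
$$\kappa\,(cW+\mathrm{Up}_{\hat h})\le\kappa\gamma\,(cW+\mathrm{Up}_h)\le\kappa\gamma\,(vW+\mathrm{Down}_h)\le\kappa^{n+1}\hat vW+\mathrm{Down}_{\hat h}.$$
Thus the pair $(\kappa^{n+1}\hat v,\hat h)$ satisfies (1) and (2) with slack $\kappa$. Finally, $\kappa\cdot\kappa^{n+1}\hat v(s_0)\le\kappa^{2n+2}L(\sigma)\le y_0$. ∎

The next lemma applies to every positive system.

**Lemma 2.** *Given a positive system $\Phi$ in variables $y_0,\dots,y_{d-1}$ and a rational $\kappa\in(1,2]$, one can compute in polynomial time integers $\nu$, in unary, and $R$, in binary, with the following property. Let $E$ be an integer such that $\Phi$ has a $\kappa$-solution with $y_0\le2^E$. Then:*

- (a) *$\Phi$ has a solution with $y_0\le2^E$ in which every coordinate is $u2^e$, where $u\in(\frac12,1]$ is a multiple of $2^{-\nu}$ and $e$ is an integer with $|e|\le R(1+|E|)$.*
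- (b) *If $E<-R$, then $\Phi$ has solutions with arbitrarily small $y_0$.*

*Proof sketch.* We round the mantissas and change the exponents. Terms of similar magnitude keep their ratio up to rounding, and terms that are far apart stay far apart. These are linear conditions on the exponents, with small coefficients.

*Proof.* Suppose that $\Phi$ has $N$ terms, of degree at most $D\ge1$, with coefficients in $[2^{-\beta},2^\beta]$. Put $\xi=(\kappa-1)/6$. Choose polynomially bounded integers $\nu\ge1$ and $H\ge D$ such that
$$(1+2^{1-\nu})^D\le1+\xi,\qquad N2^{\beta-H}\le\xi\,2^{-\beta-D}.$$
Let $R=(d+1)\,(d+1)!\,H^{d+1}$.

Write the given $\kappa$-solution as $y_i=u_i2^{e_i}$, with $u_i\in(\frac12,1]$ and $e_i\in\mathbb Z$. Then $e_0\le E$. Round each $u_i$ up to a multiple $\tilde u_i$ of $2^{-\nu}$.

Let $\alpha_T$ be the vector of degrees of a term $T$. For each ordered pair of terms with $g=(\alpha_T-\alpha_{T'})\cdot e\ge0$, impose on $\tilde e\in\mathbb R^d$ the condition
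$$(\alpha_T-\alpha_{T'})\cdot\tilde e=g\quad\text{if }g<H,\qquad(\alpha_T-\alpha_{T'})\cdot\tilde e\ge H\quad\text{if }g\ge H.$$
These conditions define a polyhedron $Q$ containing $e$. All its data are integers of absolute value at most $H$.

We claim that $\tilde y_i=\tilde u_i2^{\tilde e_i}$ solves $\Phi$ for every integer point $\tilde e\in Q$. Fix an inequality $F\le G$ with $F$ nonempty. Among the terms on both sides, let $T$ maximize $\alpha_T\cdot e$. Divide values at $y$ by $2^{\alpha_T\cdot e}$, and values at $\tilde y$ by $2^{\alpha_T\cdot\tilde e}$. Denote the resulting sides by $F_0,G_0$ and $F_1,G_1$, respectively.

Since $T(y)\le G(y)$, we have $G_0\ge2^{-\beta-D}$. At either point, the terms $T'$ with $(\alpha_T-\alpha_{T'})\cdot e\ge H$ contribute at most $N2^{\beta-H}\le\xi G_0$ in total. Every other normalized term changes by a factor in $[1,1+\xi]$. Hence
$$F_1\le\Big(\frac{1+\xi}{1+6\xi}+\xi\Big)G_0\le(1-\xi)G_0\le G_1,$$
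where the middle inequality uses $\xi\le1/4$. This proves the claim.

For (a), add the inequality $\tilde e_0\le E$ to $Q$. The new polyhedron contains $e$, and its subdeterminants are at most $(d+1)!\,H^{d+1}(1+|E|)$ in absolute value. Fact 3(b) gives the required integer point.

For (b), apply Fact 3(b) to $Q$ itself. All vectors in $V$ have zeroth coordinate at least $-R$, whereas $e_0<-R$. So some $r\in V'$ has $r_0<0$. The integer points $e+tr\in Q$, for $t\in\mathbb N$, give solutions with $y_0\to0$. ∎

The following observation is known [CKS99, AC26]. We include its short proof.

**Lemma 3.** *One can decide in polynomial time whether a vector of floating-point numbers solves a positive system.*

*Proof.* After clearing denominators, each inequality asks for the sign of a sum $\sum_iq_i2^{e_i}$, where $q_i$ and $e_i$ are binary integers. Take the least $H\ge1$ with $\sum_i|q_i|<2^H$. Sort the exponents, and cut the list wherever two consecutive exponents differ by at least $H$.

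Each block spans a polynomial range of exponents, so it can be summed exactly after its least power of two is factored out. A nonzero block sum is at least that power in absolute value, and so it exceeds all lower blocks together. The highest nonzero block therefore gives the sign. If there is none, the sum is zero. ∎

**Proposition 1.** *The relative gap problem is in NP for all three objectives.*

*Proof.* The verifier guesses the update maps and forms the product game, with $n$ states. It then guesses a layout and a set $U$ containing a letter for every agent and observation.

For parity, $U$ determines the supports of the opponent's MDP, and hence the set $K$ of Fact 2. The verifier makes the states of $K$ absorbing with cost 1, and gives the other states cost 0. This preserves the loss of every policy with support $U$. So for every objective we obtain a system $\Phi=\Phi(U)$ to which Lemma 1 applies.

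*Case $\theta=q2^E>0$.* Obtain $\Phi'$ from $\Phi$ by substituting $(1+\eta)q\,y_0$ for $y_0$. The verifier guesses a floating-point solution of $\Phi'$ with $y_0\le2^E$, and checks it by Lemma 3. Acceptance implies $L^*\le(1+\eta)\theta$, by Lemma 1(a).

Conversely, let $L^*\le\theta$ and put $\kappa=1+\eta/(4n+6)$. Then $\kappa^{2n+3}\le\exp(\eta/2)\le1+\eta$. Choose $\sigma$ with $L(\sigma)\le\kappa\theta$. By Lemma 1(b), for suitable guesses $\Phi'$ has a $\kappa$-solution with $y_0=2^E$. Lemma 2(a) gives a witness of polynomial size.

*Case $\theta=0$.* Let $R$ be the integer of Lemma 2 for $\Phi$ and $\kappa=2$. Obtain $\Phi'$ by doubling all left sides of $\Phi$. The verifier guesses and checks a floating-point solution of $\Phi'$ with $y_0\le2^{-R-1}$. This is a 2-solution of $\Phi$, so Lemmas 2(b) and 1(a) give $L^*=0$.

Conversely, let $R_{\max}$ be the largest $R$ over the finitely many choices of update maps, layout and $U$. If $L^*=0$, some $\sigma$ satisfies
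$$4^{2n+2}L(\sigma)\le2^{-R_{\max}-1}.\tag{4}$$
By Lemma 1(b), for suitable guesses $\Phi$ has a 4-solution with $y_0\le2^{-R-1}$. This is a 2-solution of $\Phi'$. Lemma 2(a), applied to $\Phi'$ with $E=-R-1$, gives a witness of polynomial size. ∎

**Profiles.** We turn to the running time. Consider a mean-cost POMDP with $n$ states, a set $\Lambda$ of permitted letters, and a layout. The system $\Phi(\Lambda)$ has $3n+1$ inequalities. Each term is a coefficient times at most one letter variable and at most one structural variable. For $U\subseteq\Lambda$, the system $\Phi(U)$ arises by deleting the terms whose letter lies outside $U$.

A *profile* consists of:

- a set $J$ of inequalities;
- a real *level* $\ell_j$ for each $j\in J$;
- a real *exponent* for each structural variable, where the exponent of $y_0$ is at most $-1$.

When letter variables also have exponents, the exponent of a term is the sum of those of its variables. A left term of inequality $j$ is *low* if $j\in J$ and its exponent is at most $\ell_j-1$. A right term of $j\in J$ is *high* if its exponent is at least $\ell_j$. A pair $(\lambda,r)\in\Lambda\times\mathbb R$ is *safe* if giving $x_\lambda$ the exponent $r$ makes all left terms containing $x_\lambda$ low.

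The profile is *valid* if both of the following hold in $\Phi(\Lambda)$.

- (V1) Every left term without a letter is low.
- (V2) Every $j\in J$ has a high right term without a letter, or a right term containing some $x_{\lambda_j}$ that is high for a safe pair $(\lambda_j,r_j)$.

Validity of a rational profile is decidable in polynomial time. For each right term with a letter, compute the least $r$ that makes it high, and test that pair for safety.

**Lemma 4.** *Memoryless policies supported in $\Lambda$ achieve arbitrarily small loss if and only if some layout has a valid profile. In that case, a fixed set of at most $3n+1$ letters suffices.*

*Proof.* Take a valid profile, and let $U$ be the set of letters $\lambda_j$ used in (V2). For $M>1$, give a structural variable of exponent $e$ the value $M^e$. For $\lambda\in U$, put $x_\lambda=\max\{M^{r_j}:\lambda_j=\lambda\}$.

All left terms of $\Phi(U)$ are low. In particular, the inequalities outside $J$ have empty left sides. For $j\in J$, the left side is $O(M^{\ell_j-1})$ and the right side is $\Omega(M^{\ell_j})$. For all large $M$ we thus have a solution with $y_0\le1/M$, and Lemma 1(a) applies.

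Conversely, suppose that for every layout $\Phi(\Lambda)$ has at most $N$ terms, with coefficients in $[c_{\min},c_{\max}]$. Put $\kappa=2Nc_{\max}/c_{\min}$. Applying Lemma 1(b) to a policy of small enough loss gives a layout, a set $U\subseteq\Lambda$, and a $\kappa$-solution of $\Phi(U)$ with $y_0=1/2$.

Take the logarithms of its coordinates as exponents. Let $J$ consist of the inequalities of $\Phi(U)$ with a nonempty right side, and let $\ell_j$ be the largest exponent of a term on that side. If inequality $j$ of $\Phi(U)$ has a left term of exponent $\ell$, then $j\in J$ and
$$\kappa\,c_{\min}2^\ell\le Nc_{\max}2^{\ell_j}.$$
So this term is low. Hence (V1) holds, and $(\lambda,\log x_\lambda)$ is safe for every $\lambda\in U$. The terms that define the levels give (V2). ∎

**Lemma 5.** *For all three objectives, limit-sure winning under memoryless policies in a POMDP is decidable in time $2^{O(n\log n)}|P|^{O(1)}$. If the POMDP is limit-sure winning, a fixed set of at most $3n+4$ letters suffices.*

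*Proof sketch.* A valid profile can be specified by $O(n)$ equations with at most three unknowns each. These equations do not name the letters $\lambda_j$, which the validity test finds afterwards.

*Proof.* We first treat mean cost, which includes reachability, for any set $\Lambda$ of permitted letters. Suppose that a valid profile exists. Fix its layout, its set $J$, and the letters and terms chosen in (V2).

Regard the structural exponents, the levels, and the numbers $r_j$ as unknowns. There are $d\le8n+3$ of them. The remaining requirements are linear inequalities: the bound on the exponent of $y_0$, condition (V1), the safety of each $(\lambda_j,r_j)$, and the highness of each chosen term. Every solution of these inequalities gives a valid profile.

Each of them has at most three unknowns, coefficients $\pm1$, and a constant in $\{0,\pm1\}$. There are only $O(n^3)$ inequalities of this shape. By Fact 3(a), some system of at most $d$ equations of this shape is solvable, and *all* its solutions give valid profiles.

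The algorithm enumerates the $(n+1)^{2n}$ layouts, the $2^{3n+1}$ sets $J$, and the $n^{O(n)}$ systems of at most $d$ such equations. For each solvable system, it computes one rational solution by Gaussian elimination and tests the resulting profile. It accepts if some profile is valid. Lemma 4 gives correctness.

For parity, enumerate the at most $(n+1)^n$ families $\mathcal C$ of disjoint nonempty sets of states, each with an even least priority. For each family, form a reachability instance as follows.

- Forbid every letter that can move a state of some $C\in\mathcal C$ out of $C$.
- In each $C$, make the states of least priority targets.
- Add an initial state, with its own observation, that moves uniformly to $\{s_0\}\cup\bigcup\mathcal C$.

Suppose that the parity instance is limit-sure winning. Take policies with a common support whose losses tend to zero. Let $\mathcal C$ consist of their recurrent classes with even least priority. These policies use no forbidden letter, and their losses in the reachability instance tend to zero.

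Conversely, let a permitted policy have reachability loss $\varepsilon<1/n$. Its loss from each state of $\{s_0\}\cup\bigcup\mathcal C$ is at most $n\varepsilon<1$. In the original POMDP, each $C$ is closed under this policy, and every state of $C$ can reach a target in $C$. A play in $C$ therefore visits these targets infinitely often almost surely, and satisfies parity. So the parity loss is at most $n\varepsilon$.

It thus suffices to solve these reachability instances, each with $n+1$ states. The bound on the number of letters follows from Lemma 4. ∎

With few actions, it is faster to guess how often each letter occurs in a dominant forest.

**Lemma 6.** *Limit-sure reachability under memoryless policies in a POMDP is decidable in time $(|A|+1)^n|P|^{O(1)}$.*

*Proof.* Merge the targets into an absorbing state $\top$, and assume $s_0\ne\top$. Add an isolated absorbing state $\bot$. Let $n_z$ count the states other than $\top,\bot$ that have observation $z$.

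A vector $x\ge0$ of letter weights defines a Markov chain: normalize $x$ at each observation, and stay put if all its weights vanish. Call a set $U$ *winning* if vectors with support $U$ reach $\top$ with probability arbitrarily close to 1. Staying put forever never helps, and there are finitely many supports. So the POMDP is limit-sure winning if and only if some set is winning.

Given $U$, draw an edge from $s$ to $t$ with label $(o(s),a)\in U$ whenever $\delta(s,a)(t)>0$. Let $D_U$ be the set of states with no path to $\top$. Sets $U$ with $s_0\in D_U$ are not winning, and we discard them.

Consider the forests of this labeled multigraph with roots $D_U\cup\{\top\}$. A forest is *good* if $s_0$ leads to $\top$, and *bad* otherwise. Let $\mu_F$ count the occurrences of each letter in a forest $F$. Up to a normalization common to all forests, $F$ has weight $c_Fx^{\mu_F}$, with a constant $c_F>0$. Say that $r\in\mathbb R^U$ *separates* $\mu$ if
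$$r\cdot\mu_{F'}\ge r\cdot\mu+1\quad\text{for every bad forest }F'.\tag{5}$$
Fact 4 has two consequences.

- (i) If $F$ is good and $r$ separates $\mu_F$, then the support of $\mu_F$ is winning. Put $x_\lambda=\varepsilon^{r_\lambda}$ on that support and $x_\lambda=0$ elsewhere. Every bad forest then has weight $O(\varepsilon)$ times the weight of $F$.
- (ii) If $U$ is winning, then $\mu_F$ can be separated for some good $F$. Take $x$ with support $U$ and small enough loss, and let $F$ be a heaviest good forest. Then $x^{\mu_{F'}}\le x^{\mu_F}/2$ for all bad $F'$, so $r=-\log x$ works.

For edge costs given by $r$, a cheapest bad forest is computable in polynomial time. Contract $D_U$ to one vertex, and give $\top$ a single edge, of cost zero, to $s_0$. The bad forests correspond exactly to the arborescences rooted at $D_U$. Exchanging the two roots handles good forests. By Fact 3(c), we can therefore solve (5) in polynomial time.

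The algorithm enumerates all nonnegative integer vectors $\mu$ with $\sum_a\mu(z,a)\le n_z$ for every $z$. There are at most $\prod_z(|A|+1)^{n_z}\le(|A|+1)^n$ of them. For each, it lets $U$ be the support of $\mu$ and looks for a solution $r$ of (5). It accepts if it finds one and some good forest $F$ has $r\cdot\mu_F\le r\cdot\mu$.

If the algorithm accepts, then $r$ separates $\mu_F$, and (i) applies. Conversely, let $U$ be an inclusion-minimal winning set, and take $F$ from (ii). By (i) and minimality, $\mu_F$ has support exactly $U$. So the algorithm accepts at $\mu=\mu_F$, whichever solution of (5) it finds. ∎

### 3.3 Lower Bound

A limit-sure policy can store a linear order in the magnitudes of its action probabilities. We show that linearly many states suffice to test that order.

**Acyclic selection.** The input is a nonempty set $X$ and nonempty families $\mathcal F_1,\dots,\mathcal F_q$ of directed graphs on $X$, with $q\ge1$. The question is whether one graph can be selected from each family so that their union is acyclic.

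**Lemma 7.** *Acyclic selection reduces in polynomial time to limit-sure reachability under memoryless policies in a blind MDP with $3|X|+q+5$ states.*

*Proof sketch.* Play proceeds in rounds, and each round runs a random test. The tests force the policy to use a graph from every family. They also force the probabilities of certain actions to decrease along the arcs of these graphs.

*Proof.* The actions are $\mathsf{go}$, $\mathsf{idle}$, an action $e_i$ for each $i\in X$, and a separate *graph action* for each member of each family. The states $\top$ and $\bot$ are absorbing, and $\top$ is the target. Under every action, $s_0$ moves uniformly to one of the *tests* $\mathsf{win}$, $c_j$, $i^0$, $i^-$, where $j\in[q]$ and $i\in X$. The other transitions are as follows.

| State | Transitions | All other actions |
|---|---|---|
| $\mathsf{win}$ | $\mathsf{go}$ leads to $\top$ | lead to $s_0$ |
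| $\mathsf{risk}$ | $\mathsf{go}$ leads to $\bot$ | lead to $s_0$ |
| $i^+$ | $e_i$ leads to $\bot$ | lead to $s_0$ |
| $c_j$ | $\mathsf{go}$ leads to $\mathsf{risk}$; actions of $\mathcal F_j$ lead to $s_0$ | stay |
| $i^0$ | graph actions lead to $\mathsf{risk}$; $e_i$ leads to $s_0$ | stay |
| $i^-$ | a graph action in which $i$ has an out-neighbor leads to $l^+$, for a uniform out-neighbor $l$; $e_i$ leads to $s_0$ | stay |

Fix a policy $\sigma\in\Delta(A)$. Write $\gamma=\sigma(\mathsf{go})$, $\rho_i=\sigma(e_i)$, $\alpha_j=\sigma(\mathcal F_j)$ and $\alpha=\sum_j\alpha_j$. For a test $t$, let $\varphi(t)$ be the probability that a play from $t$ visits neither $s_0$ nor $\top$. Then $\varphi(\mathsf{win})=0$. Whenever the denominators are positive,
$$\varphi(c_j)=\frac{\gamma^2}{\gamma+\alpha_j},\qquad\varphi(i^0)=\frac{\gamma\alpha}{\alpha+\rho_i},\qquad\varphi(i^-)=\frac{\sum_a\sigma(a)\,\bar\rho_{a,i}}{\rho_i+\sum_a\sigma(a)}.$$
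The sums range over the graph actions in which $i$ has an out-neighbor, and $\bar\rho_{a,i}$ is the average of $\rho_l$ over these out-neighbors $l$.

If $\gamma=0$, the target is never reached. Otherwise it is reached with probability $\gamma/(\gamma+\sum_t\varphi(t))$. So the blind MDP is limit-sure winning if and only if $\max_t\varphi(t)/\gamma$ can be made arbitrarily small with $\gamma>0$.

Suppose that graphs $a_j\in\mathcal F_j$ have an acyclic union. Identify $X$ with $[N]$ so that all their arcs increase. For small $\varepsilon>0$, put
$$\rho_i=\varepsilon^{2i},\qquad\sigma(a_j)=\varepsilon^{2N+1},\qquad\gamma=\varepsilon^{2N+2},$$
and give the remaining probability to $\mathsf{idle}$. Then $\varphi(c_j)\le\varepsilon\gamma$ and $\varphi(i^0)\le q\varepsilon\gamma$. Since $\rho_l\le\varepsilon^2\rho_i$ on every selected arc $(i,l)$, we also have $\varphi(i^-)\le q\varepsilon^{2N+3}=q\varepsilon\gamma$. Hence the blind MDP is limit-sure winning.

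Conversely, suppose that $\gamma>0$ and $\varphi(t)\le\varepsilon\gamma$ for all tests, where $\varepsilon<1/(2|A||X|)$. The tests $c_j$ give $\alpha_j\ge\gamma$. The tests $i^0$ then give $\rho_i\ge\alpha>0$. Select $a_j\in\mathcal F_j$ with $\sigma(a_j)\ge\gamma/|A|$. For every arc $(i,l)$ of $a_j$,
$$\varepsilon\gamma\ge\varphi(i^-)\ge\frac{\gamma}{|A|}\cdot\frac{\rho_l}{|X|}\cdot\frac1{2\rho_i}.$$
Thus $\rho_l<\rho_i$ along every selected arc, and the union is acyclic. ∎

**Proposition 2.** *Limit-sure reachability under memoryless policies in blind MDPs is NP-hard. If it is decidable in time $2^{o(n\log n)}|P|^{O(1)}$, then $\mathrm{FPT}=\mathrm W[1]$.*

The NP-hardness is already in [ACSS24]; the second statement is the new one.

*Proof.* Take an instance of $k$-Clique on a simple graph with $N$ vertices and at least one edge, where $2\le k\le N$. Let $t$ be least with $t!\ge N$, so that $t\log t=O(\log N)$. Assign distinct linear orders of $[t]$ to the vertices, and put $X=[k]\times[t]$.

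For each pair $i<j$ in $[k]$, create a family with one graph for each ordered pair $(u,v)$ of adjacent vertices. This graph consists of two directed paths. One runs through $\{i\}\times[t]$ in the order of $u$, and the other through $\{j\}\times[t]$ in the order of $v$.

The union of two different directed Hamiltonian paths on the same set contains a cycle. So a selection is acyclic exactly when it assigns a single vertex to each $i\in[k]$. Such a selection exists exactly when the graph has a $k$-clique. Lemma 7 now gives, in polynomial time, an equivalent blind MDP with $n=O(kt+k^2)$ states. This proves NP-hardness.

Suppose that the problem is decidable in time $2^{n\log n/\omega(n)}|P|^{O(1)}$. If $t\le k$ or $\omega(n)\le k$, then $n$ is bounded by a computable function of $k$. Otherwise $n=O(kt)$ and $\log n=O(\log t)$, so
$$\frac{n\log n}{\omega(n)}=O(t\log t)=O(\log N).$$
In both cases, $k$-Clique is decided in time $f(k)N^{O(1)}$ for a computable $f$. ∎

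We can now assemble the main results.

*Proof of Theorem 1.* Proposition 1 gives membership in NP. Proposition 2 gives hardness for reachability with $\theta=0$, and reachability is a special case of the other two objectives. ∎

*Proof of Theorem 2.* The three items follow from Lemma 5, Lemma 6 and Proposition 2, respectively. ∎

**Remark 1.** Almost-sure reachability under memoryless policies is decidable in time $2^n|P|^{O(1)}$. Make the targets absorbing and enumerate the sets $V\ni s_0$ of states. At each observation, allow all actions that keep the states of $V$ with that observation inside $V$. Accept if every state of $V$ has a path to a target through allowed actions.

If the test succeeds, the uniform policy on allowed actions wins almost surely. Conversely, the states reachable under an almost-sure policy form a set $V$ that passes the test. Hence Theorem 2 separates the two NP-complete problems in their dependence on $n$, unless $\mathrm{FPT}=\mathrm W[1]$.

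### 3.4 Extensions

Theorem 1 also lets us compute the optimal loss and a nearly optimal policy.

**Corollary 1.** *For games with any of the three objectives, either $L^*=0$ or $L^*\ge2^{-2^{p}}$, where $p$ is polynomial in the input size. In polynomial time with an NP oracle, one can decide which case holds. In the second case, given a rational $\eta\in(0,1]$, one can also compute a floating-point number $\theta$ and a policy $\sigma$ with floating-point weights such that*
$$\theta<L^*\le L(\sigma)\le(1+\eta)^2\theta.$$

*Proof.* The proof of Proposition 1 shows that a single policy satisfying (4) forces $L^*=0$. Since $R_{\max}$ has polynomially many bits, the first claim follows. One oracle call decides whether $L^*=0$.

Suppose that $L^*>0$. Take a floating-point grid from $2^{-2^p-2}$ to an upper bound on all losses, with ratio at most $1+\eta$ between neighbors. Its points have polynomial size. Use the oracle to ask whether the verifier of Proposition 1 accepts some witness at a given grid point.

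The answer is no at the bottom of the grid and yes at the top. Bisection finds neighbors $\theta<\theta'$ with answers no and yes. Then $\theta<L^*$. A witness at $\theta'$, found by prefix search, contains a policy of loss at most $(1+\eta)\theta'$. ∎

**Remark 2.** For reachability games in which every agent sees the state, memoryless policies achieve the same value as arbitrary policies [BHM+26a, Theorem 1]. For these games, Theorem 1 and Corollary 1 therefore hold with no restriction on memory.

The running-time bound extends to policies with memory.

**Corollary 2.** *For all three objectives, limit-sure winning with memory $m$ in a POMDP with $n$ states is decidable in time $2^{O(nm\log(nm))}|P|^{O(1)}$.*

*Proof.* Suppose that some update map gives a limit-sure winning product. By Lemma 5, at most $p=3nm+4$ letters of the product suffice. These letters are elements of $Y=[m]\times Z\times A$, the domain of the update map. Every update map that agrees with the given one on these letters also gives a limit-sure winning product.

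By [NSS95], one can construct in time $2^{O(p)}|Y|^{O(1)}$ a family of maps $Y\to[p]$ such that every set of at most $p$ elements is mapped injectively by some member. Compose each member with each of the $m^p$ maps $[p]\to[m]$. One of the resulting update maps has the required agreement. It remains to apply Lemma 5 to each of these products. ∎

## 4 Conclusion and Future Work

The NP upper bound for limit-sure reachability is the zero-threshold case of a bound on relative approximation, and that bound extends to teams, fully informed opponents and long-run objectives. For POMDPs with memoryless policies, the dependence on the number of states is $2^{\Theta(n\log n)}$, unless $\mathrm{FPT}=\mathrm W[1]$.

We leave two questions open. Our hard instances have superpolynomially many actions in $n$, whereas a bounded number of actions allows time $2^{O(n)}|P|^{O(1)}$ for reachability. We do not know the right exponent for polynomially many actions. Also, the enumeration of profiles relies on a single agent and linearly many inequalities, so the best running time for general games remains to be found.
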